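\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definitn}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Secrecy Gain of Even Unimodular Lattices\\ without the Siegel--Weil Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belfiore and Sol\'e deduced from the Siegel--Weil formula that the best
secrecy gain of an even unimodular lattice of dimension $n\equiv0\pmod 8$
is at least $(\frac12-o(1))(1.086\ldots)^{n}$. We give a short direct proof.
A random skew-symmetric matrix modulo a prime selects a sublattice of a sum of
Gosset lattices, and the mean theta series of the rescaled sublattice is bounded
by Jacobi's formula and the triangle inequality. Letting the prime grow in a
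fixed dimension, we also recover their exact bound in terms of the Eisenstein
series. No mass formula, automorphism group or cusp form is needed.
\end{abstract}

\section{Introduction}

On Wyner's wiretap channel \cite{Wyner}, Alice hides a message from the
eavesdropper Eve by sending a random element of a coset. When the noise is
Gaussian, one uses the cosets of a lattice, and the theta series of this lattice
controls Eve's chance of decoding. Belfiore and Oggier \cite{BO} turned this
into a figure of merit, the secrecy gain. Belfiore and Sol\'e \cite{BS} then
showed that the gain of the best even unimodular lattice grows exponentially
with the dimension.

Their proof, like its later version \cite{OSB}, rests on the Siegel--Weil
formula: the mean theta series of all classes of even unimodular lattices,
weighted by the inverse orders of their automorphism groups, is an Eisenstein
series. The difficulty lies in that formula. The shortest proof of it that we
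know goes through Hecke eigenforms and a bound on the eigenvalues of cusp forms
\cite[Thm.~2.9]{BZ}.

Averaging over codes is much easier. Loeliger \cite{Loeliger} obtained the
Minkowski--Hlawka bound from codes over a large prime field, and the method has
been applied to theta series \cite{LLBS} and to general base lattices
\cite{Campello}. These ensembles do not consist of unimodular lattices. Mean
weight enumerators of self-dual codes go back to Pless and Sloane \cite{PS}.
The work closest to ours concerns indefinite lattices, of signature $(n,n)$.
There, self-dual codes are described by skew-symmetric matrices
\cite{Yahagi,ACD}, and Aharony, Dymarsky and Shapere \cite{ADS} recover a real
analytic Eisenstein series from a code average as the prime grows.

We carry these two ideas over to the positive definite case, and observe that
only an upper bound on the mean of \emph{some} ensemble is required. The result
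is one elementary inequality, (\ref{eq:main}) below, whose right side involves
only the theta series of the Gosset lattice. Both bounds of \cite{BS} are limits
of it.

Section \ref{sec:notations} states these bounds and lists the facts we take for
granted. Section \ref{sec:family} proves the inequality, and Section
\ref{sec:asymptotic} takes the two limits. Section \ref{sec:back} says what the
proof gives for the choice of a code.

\section{Notations and previous results\label{sec:notations}}

Throughout, $n=2k=8m$ with $m$ a positive integer, and $p$ is an odd prime.

\subsection{Theta series and secrecy gain}

\begin{definitn}
The \emph{theta series} of a lattice $\Lambda\subset\mathbb{R}^{n}$ is
\[
\Theta_{\Lambda}(z)=\sum_{x\in\Lambda}e^{i\pi z\|x\|^{2}},\qquad\im z>0.
\]
If $\Lambda$ has volume $1$, its \emph{secrecy function} and
\emph{secrecy gain} are
\[
\Xi_{\Lambda}(y)=\frac{\Theta_{\Z^{n}}(iy)}{\Theta_{\Lambda}(iy)},\qquad
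\chi_{\Lambda}=\sup_{y>0}\Xi_{\Lambda}(y).
\]
\end{definitn}

\begin{definitn}
A lattice is \emph{even unimodular} if it has volume $1$ and all its squared
norms are even integers.
\end{definitn}

By polarization, such a lattice is integral, and so equals its dual. With
$\Lambda$ ranging over the even unimodular lattices in $\mathbb{R}^{n}$, put
\[
\chi_{n}=\sup_{\Lambda}\chi_{\Lambda},\qquad
\mu_{n}(y)=\inf_{\Lambda}\Theta_{\Lambda}(iy).
\]
These are written as a maximum and a minimum in \cite{BS}, there being finitely
many isometry classes. Put also
\[
\rho=\sum_{j\in\Z}e^{-\pi j^{2}}>1+2e^{-\pi}>1.086.
\]
This is the constant $\vartheta_{3}(e^{-\pi})=\pi^{1/4}/\Gamma(3/4)$ of
\cite{BS}. Since $\chi_{\Lambda}\geq\Xi_{\Lambda}(1)$, we have
\begin{equation}
\chi_{n}\geq\rho^{n}/\mu_{n}(1).\label{eq:chi-mu}
\end{equation}
The conjecture of \cite{BS} that $\chi_{\Lambda}=\Xi_{\Lambda}(1)$ is thus not
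needed.

\subsection{The bounds of Belfiore and Sol\'e}

Let $P$ be the set of pairs $(c,d)$ of coprime integers with $c>0$. The
Eisenstein series of weight $k$ is
\begin{equation}
E_{k}(z)=1+\sum_{(c,d)\in P}(cz+d)^{-k}.\label{eq:eis}
\end{equation}
It converges absolutely because $k\geq4$. In \cite{BS} it is written through
its usual expansion in $q=e^{2\pi iz}$ \cite[Ch.~VII]{Serre}, so that our
$E_{k}(i)$ is their $E_{k}(e^{-2\pi})$.

\begin{theorem}[Belfiore and Sol\'e]\label{thm}
Let $n=2k$ be a positive multiple of $8$.

(a) As $n\to\infty$, we have $\chi_{n}\geq(\frac12-o(1))\rho^{n}$.

(b) For every such $n$ and every $y>0$, we have $\mu_{n}(y)\leq E_{k}(iy)$.
In particular $\chi_{n}\geq\rho^{n}/E_{k}(i)$. Moreover, $E_{k}(i)\to2$ as
$n\to\infty$.
\end{theorem}

Part (b) implies part (a). We also prove (a) separately, because it needs
even less.

\subsection{The Gosset lattice}

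The Gosset lattice $G$ consists of the vectors of
$\Z^{8}\cup(\Z+\frac12)^{8}$ with even coordinate sum. It is even unimodular
and has $240$ vectors of squared norm $2$ \cite[Ch.~V]{Serre}. Its theta series
\[
\theta(z)=\Theta_{G}(z)=1+240\,e^{2\pi iz}+\cdots
\]
has period $1$ and satisfies Jacobi's formula
\begin{equation}
\theta(-1/z)=z^{4}\theta(z),\label{eq:jacobi}
\end{equation}
which is Poisson summation for a Gaussian \cite[Ch.~VII]{Serre}. We write
$L=G^{m}$, so that $\Theta_{L}=\theta^{m}$.

Two other facts are used. For (a), there is a prime in $(x,2x]$ for every
$x\geq1$ (Bertrand's postulate). For (b), the matrices
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ generate
$SL_{2}(\Z)$ (Euclid's algorithm).

\section{A family of even unimodular lattices\label{sec:family}}

\subsection{Construction}

Since $2\Z^{n}\subset L\subset\frac12\Z^{n}$ and $p$ is odd, reducing
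coordinates modulo $p$ maps $L$ onto $\F_{p}^{n}$. The kernel contains $pL$,
and equals it because both have index $p^{n}$.

The sets $\{\alpha^{2}\}$ and $\{-1-\beta^{2}\}$ in $\F_{p}$ have $(p+1)/2$
elements each, so we can solve $\alpha^{2}+\beta^{2}=-1$. Let $J$ be the
$k\times k$ block diagonal matrix with blocks
$\left(\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right)$.
Then $J^{T}J=-I$. If $x\in L$ reduces to
$(x',x'')\in\F_{p}^{k}\times\F_{p}^{k}$, set
\[
u=x'+Jx'',\qquad v=x'-Jx''.
\]
The map $x\mapsto(u,v)$ identifies $L/pL$ with $\F_{p}^{k}\times\F_{p}^{k}$, and
\begin{equation}
\|x\|^{2}\equiv u\cdot v\pmod p.\label{eq:split}
\end{equation}

For a skew-symmetric $k\times k$ matrix $A$ over $\F_{p}$, define
\[
\Lambda_{A}=\frac{1}{\sqrt{p}}\,\{x\in L:\ v=Au\}.
\]
The sublattice in braces has index $p^{k}$, so $\Lambda_{A}$ has volume $1$.
On this sublattice $\|x\|^{2}$ is even, and it is divisible by $p$ because
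$u\cdot Au=0$. Hence $\Lambda_{A}$ is even unimodular.

\subsection{The mean theta series}

Draw $A$ uniformly at random and fix $x\in L$. If $u=0$, then $v=Au$ holds
exactly when $x\in pL$. If $u\neq0$, the image of the linear map $A\mapsto Au$
is the hyperplane $u^{\perp}$. Indeed, choose $w$ with $w\cdot u=1$; then the
matrix $sw^{T}-ws^{T}$ sends $u$ to any given $s\in u^{\perp}$. So $Au$ is
uniform on $u^{\perp}$. By (\ref{eq:split}), the event $v=Au$ then has
probability $p^{1-k}$ if $p$ divides $\|x\|^{2}$, and $0$ otherwise. Summing
over $x$ gives, for $y>0$,
\[
\E\,\Theta_{\Lambda_{A}}(iy)\leq\Theta_{L}(ipy)
+p^{1-k}\sum_{\substack{x\in L\\ p\,\mid\,\|x\|^{2}}}e^{-\pi y\|x\|^{2}/p}.
\]
As $\|x\|^{2}$ is even, the indicator of the divisibility condition is
$\frac1p\sum_{b=0}^{p-1}e^{i\pi b\|x\|^{2}/p}$. The last term is therefore
$p^{-k}\sum_{b}\Theta_{L}((b+iy)/p)$. With the notation
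\[
t_{b}=p^{-4}\,\theta\Big(\frac{b+iy}{p}\Big),
\]
we have proved, for all $m\geq1$, all $y>0$ and all odd primes $p$,
\begin{equation}
\boxed{\mu_{n}(y)\leq\E\,\Theta_{\Lambda_{A}}(iy)\leq
\theta(ipy)^{m}+\sum_{b=0}^{p-1}t_{b}^{m}}\label{eq:main}
\end{equation}

\section{Asymptotic analysis\label{sec:asymptotic}}

\subsection{Growing dimension: proof of (a)\label{sub:a}}

Take $y=1$. Jacobi's formula gives $t_{0}=\theta(ip)$. For $0<b<p$, put
$\zeta=e^{2\pi ib/p}$. Then $p^{4}t_{b}=\sum_{j\geq0}a_{j}\zeta^{j}$, where the
$a_{j}$ are nonnegative with sum $p^{4}t_{0}$, and where $a_{0}=1$ and
$a_{1}=240e^{-2\pi/p}\geq1$. Split off $1+\zeta$ and apply the triangle
inequality:
\[
p^{4}|t_{b}|\leq|1+\zeta|+p^{4}t_{0}-2.
\]
Now $|1+\zeta|\leq2\cos(\pi/p)\leq2-4/p^{2}$, while
$\theta(ip)=1+O(e^{-2\pi p})$. So, for $p$ larger than an absolute constant,
\[
|t_{b}|\leq\theta(ip)-4p^{-6}\leq1-p^{-6},
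\]
and (\ref{eq:main}) becomes
\begin{equation}
\mu_{n}(1)\leq\E\,\Theta_{\Lambda_{A}}(i)\leq
2\,\theta(ip)^{m}+p\,e^{-m/p^{6}}.\label{eq:two}
\end{equation}
Choose a prime with $m^{1/7}<p\leq2m^{1/7}$ and let $m\to\infty$. Then
$me^{-2\pi p}\to0$, so $\theta(ip)^{m}\to1$. The last term of (\ref{eq:two}) is
at most $pe^{-p/128}$, which tends to $0$. Thus $\mu_{n}(1)\leq2+o(1)$, and
(\ref{eq:chi-mu}) gives
\[
\boxed{\chi_{n}\geq\Big(\frac12-o(1)\Big)\rho^{n}}
\]

\subsection{Growing prime: the bound in (b)\label{sub:b}}

Now fix $m$ and $y$, write $z=iy$, and let $p\to\infty$. The term
$\theta(ipy)^{m}$ in (\ref{eq:main}) tends to $1$. We match the other terms
with those of (\ref{eq:eis}).

Let $(\omega,\omega')$ be a basis of a lattice in $\mathbb{C}$, oriented so
that $\im(\omega'/\omega)>0$. By periodicity and (\ref{eq:jacobi}), the number
$\omega^{-k}\Theta_{L}(\omega'/\omega)$ does not change when the basis is
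replaced by $(\omega,\omega'+\omega)$ or $(\omega',-\omega)$. These moves
generate $SL_{2}(\Z)$, so the number is the same for all oriented bases. For the
basis $(p,b+z)$ of the lattice
\[
\Gamma_{b}=\{cz+d:\ c,d\in\Z,\ d\equiv bc\ (\mathrm{mod}\ p)\},
\]
whose area is $py$, it equals $t_{b}^{m}$. Use instead an oriented basis which
starts with a shortest nonzero vector $\omega_{b}=c_{b}z+d_{b}$, with
$c_{b}\geq0$. This gives
\begin{equation}
t_{b}^{m}=\omega_{b}^{-k}\,\Theta_{L}(\tau_{b}),\qquad
\im\tau_{b}=\frac{py}{|\omega_{b}|^{2}}\geq\frac{\pi}{4}.\label{eq:short}
\end{equation}
The inequality holds because the open discs of radius $|\omega_{b}|/2$ centred
on the points of $\Gamma_{b}$ are disjoint.

\emph{For large $p$, the pairs $(c_{b},d_{b})$ are distinct elements of $P$.}
By (\ref{eq:short}), $|c_{b}|$ and $|d_{b}|$ are $O(\sqrt{p})$ uniformly in $b$,
hence less than $p$. So $c_{b}=0$ would force $\omega_{b}=0$, and we have
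$0<c_{b}<p$. The pair then determines $b\equiv d_{b}/c_{b}$. Also
$g=\gcd(c_{b},d_{b})$ is prime to $p$, so $\omega_{b}/g\in\Gamma_{b}$, and $g=1$
by minimality.

\emph{Each fixed $(c,d)\in P$ is one of these pairs for all large $p$.}
Let $\omega=cz+d$ and take $b\equiv d/c\pmod p$, so that
$\omega\in\Gamma_{b}$. The parallelogram spanned by $\omega$ and $\omega_{b}$
has area at most $|\omega|^{2}$, and this area is an integer multiple of $py$.
For large $p$ it is therefore zero, and two proportional elements of $P$ are
equal.

Define $f_{p}$ on $P$ by $f_{p}(c_{b},d_{b})=\Theta_{L}(\tau_{b})$, and
$f_{p}=0$ at the other pairs. Then
\[
\sum_{b=0}^{p-1}t_{b}^{m}=\sum_{(c,d)\in P}(cz+d)^{-k}f_{p}(c,d).
\]
By (\ref{eq:short}), $|f_{p}|\leq\Theta_{L}(i\pi/4)$. For a fixed pair,
$\im\tau_{b}=py/|cz+d|^{2}\to\infty$, so $f_{p}(c,d)\to1$. By dominated
convergence, the right side of (\ref{eq:main}) tends to $E_{k}(iy)$. With
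(\ref{eq:chi-mu}), we conclude that
\[
\boxed{\mu_{n}(y)\leq E_{k}(iy),\qquad\chi_{n}\geq\frac{\rho^{n}}{E_{k}(i)}}
\]

\subsection{The limit in (b)}

We isolate the largest terms of (\ref{eq:eis}), as in \cite{RSD}. At $z=i$, the
pair $(1,0)$ contributes $i^{-k}=1$, and every other pair has
$|ci+d|\geq\sqrt{2}$. Hence
\[
|E_{k}(i)-2|\leq2^{2-k/2}\sum_{(c,d)\in P}|ci+d|^{-4}\longrightarrow0.
\]
This completes the proof of Theorem \ref{thm}.

\subsection{Comparison with the Siegel--Weil route}

The proof of the Siegel--Weil formula in \cite{BZ} forms the weighted mean over
all isometry classes. It shows that this mean is an eigenform of the Hecke
operator $T_{p}$, quoting the formula for the action of $T_{p}$ on theta series.
It checks that $E_{k}$ has the same eigenvalue. Finally it excludes that
eigenvalue for cusp forms, quoting a bound obtained from the Petersson product.

The right side of (\ref{eq:main}) equals $p^{1-k}(T_{p}\Theta_{L})(iy)$, so
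(\ref{eq:main}) is a one-sided version, for a single lattice, of the classical
formula for that action. Because one side is enough, we can restrict to graphs
of skew-symmetric matrices, and the count reduces to finding the image of a
linear map. Because the mean need not be an eigenform, the classes, their
weights and the eigenvalues all disappear. For part (a), the Eisenstein series
and the modular group disappear too: the constant $2$ comes from the two equal
terms $\theta(ip)^{m}$ and $t_{0}^{m}$. We do not obtain the Siegel--Weil
identity itself, which Theorem \ref{thm} does not require.

\section{Back to the wiretap channel\label{sec:back}}

The coarse lattice of a wiretap code can be drawn from our ensemble by choosing
the $k(k-1)/2$ free entries of $A$, in a field of size $O(n^{1/7})$ as in
Section \ref{sub:a}. By (\ref{eq:two}) and Markov's inequality, for each fixed
$K>2$ the resulting lattice satisfies
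\[
\Xi_{\Lambda_{A}}(1)\geq\rho^{n}/K
\]
with probability at least $1-2/K-o(1)$ as $n\to\infty$. The exponential gain is
thus reached by a lattice that is easy to sample, at the operating point $y=1$
considered in \cite{BS}.

\section{Conclusion}

The lower bounds of Belfiore and Sol\'e follow from one average over
skew-symmetric matrices modulo $p$. A prime growing slowly with the dimension
gives the exponential bound with its constant $\frac12$. A prime tending to
infinity gives the Eisenstein bound in every dimension divisible by $8$. Like
the original argument, ours is an existence proof and does not exhibit an
explicit family.

\begin{thebibliography}{99}

\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54,
1975.

\bibitem{BO}
J.-C. Belfiore and F.~Oggier, ``Secrecy gain: a wiretap lattice code design,''
arXiv:1004.4075, 2010.

\bibitem{BS}
J.-C. Belfiore and P.~Sol\'e, ``Unimodular lattices for the Gaussian wiretap
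channel,'' arXiv:1007.0449, 2010.

\bibitem{OSB}
F.~Oggier, P.~Sol\'e and J.-C. Belfiore, ``Lattice codes for the wiretap
Gaussian channel: construction and analysis,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, pp.~5690--5708, 2016.

\bibitem{BZ}
J.~H. Bruinier and R.~Zuffetti, ``The Siegel--Weil formula in geometry and
arithmetic,'' arXiv:2607.06285, 2026.

\bibitem{Loeliger}
H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{LLBS}
C.~Ling, L.~Luzzi, J.-C. Belfiore and D.~Stehl\'e, ``Semantically secure
lattice codes for the Gaussian wiretap channel,'' arXiv:1210.6673, 2012.

\bibitem{Campello}
A.~Campello, ``Random ensembles of lattices from generalized reductions,''
arXiv:1702.00608, 2017.

\bibitem{PS}
V.~Pless and N.~J.~A. Sloane, ``On the classification and enumeration of
self-dual codes,'' \emph{J. Combin. Theory Ser.~A}, vol.~18, 1975.

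\bibitem{Yahagi}
S.~Yahagi, ``Narain CFTs and error-correcting codes on finite fields,''
arXiv:2203.10848, 2022.

\bibitem{ACD}
N.~Angelinos, D.~Chakraborty and A.~Dymarsky, ``Optimal Narain CFTs from
codes,'' arXiv:2206.14825, 2022.

\bibitem{ADS}
O.~Aharony, A.~Dymarsky and A.~D. Shapere, ``Holographic description of Narain
CFTs and their code-based ensembles,'' arXiv:2310.06012, 2023.

\bibitem{Serre}
J.-P. Serre, \emph{A Course in Arithmetic}. Springer, 1973.

\bibitem{RSD}
F.~K.~C. Rankin and H.~P.~F. Swinnerton-Dyer, ``On the zeros of Eisenstein
series,'' \emph{Bull. London Math. Soc.}, vol.~2, 1970.

\end{thebibliography}

\end{document}
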